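# The Denoising Capacity of the SVD for Large Matrices in Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**: *Truncating the singular value decomposition (SVD) is the usual way to denoise an m×n matrix of rank r. Chen and Suter found that, for sufficiently small Gaussian noise of variance σ², the squared error left after truncation is σ²r(m+n−r) on average. We determine when this formula is correct as the longer side m grows. The noise entries are i.i.d. with a fixed centred law of finite variance, while the signal, its rank and the aspect ratio are arbitrary. First, for r = o(m), we express the error through the singular values of the signal and of the noise, up to an arbitrarily small relative error and rescaling of the signal. For r proportional to m, we show that the mean error is asymptotically the Gaussian one. Second, we identify a critical noise level below which the formula holds and above which it fails. If the noise has a finite moment of some order above two, we give an explicit necessary and sufficient condition for the formula to hold at every fixed level. For power-law tails and strong signals with equal singular values, we also compute the leading correction when r = o(m) and o(r) noise entries are expected to exceed the signal strength.*

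**Index terms**: *Singular value decomposition, Linear subspaces, Denoising capacity, Matrix perturbation, Heavy tails, Lindeberg condition.*

## 1. Introduction

Many data matrices in computer vision would have low rank if they could be measured exactly. The SVD restores the low rank and, in doing so, removes part of the noise. This paper is about the part that remains.

### 1.1. Applications of Linear Subspace Analysis

Feature tracks seen by an affine camera form a matrix of rank at most 4 (Tomasi and Kanade 1992). So do the homographies induced by several planes between two views (Shashua and Avidan 1996). Images of a convex Lambertian object lie near a 9-dimensional subspace (Basri and Jacobs 2003). Such matrices are often large, their weakest components may be close to the noise, and the noise need not be Gaussian.

### 1.2. Low Rank Constraint and SVD

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have rank $r$. We observe $B=A+\sigma Z$ and compute a best rank-$r$ approximation $B^r$. For standard Gaussian $Z$ and small enough $\sigma$, Result 1 of (Chen and Suter 2005) is, in the mean-square form in which it is derived there,

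$$\mathbb E\|B^r-A\|_F^2\approx\sigma^2d,\qquad d=r(m+n-r).\tag{1}$$

They call this the *denoising capacity* of the SVD.

**Perturbation theory.** Formula (1) comes from a first-order expansion. Second-order terms and remainder bounds are now available (Vu *et al.* 2021; Zhong and Ling 2026). Such bounds give sufficient conditions for the first-order term to dominate.

**Random matrix theory.** For fixed rank, singular values proportional to $\sqrt m$ and noise with four moments, the limiting error is known under suitable invariance assumptions (Benaych-Georges and Nadakuditi 2012; Shabalin and Nobel 2013; Gavish and Donoho 2014). There are extensions to deterministic singular vectors (Ding 2020) and to very long matrices (Feldman 2021). Growing rank has been treated under hypotheses that control the edge of the noise spectrum (Huang 2018; Shmalo 2026). With heavy tails, however, the noise has outlying singular values of its own (Auffinger *et al.* 2009), and the SVD may keep them in place of the signal.

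This leaves three questions. *How large is the error when only a finite variance is assumed, and nothing is assumed about the signal beyond its rank? Exactly how small must the noise be for (1) to hold? How does the answer depend on the tails of the noise and on the rank?* Our aim is to answer them for large matrices.

### 1.3. Paper Outline

Section 2 states the results and section 3 draws some consequences. Section 4 compares them with earlier work. Appendix A.1 collects the tools, and appendices A.2 to A.4 contain the proofs.

## 2. Major results

Throughout, $m\ge n\ge r\ge1$ and $m\to\infty$. The integers $n,r$ and the deterministic matrix $A$, of rank at most $r$, may depend on $m$ in any way. The entries of $Z$ are independent copies of a fixed variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The level $\sigma>0$ is fixed, since a varying level can be absorbed into $A$. Ties in the choice of $B^r$ are broken by any measurable rule. Put

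$$L(\sigma)=\sigma^{-2}\|B^r-A\|_F^2,\qquad R(\sigma)=\mathbb EL(\sigma),$$

and write $R_G$ for $R$ when the noise is Gaussian.

Let $a_1\le\dots\le a_r$ be the $r$ leading singular values of $A$, in *increasing* order. Let $s_1\ge s_2\ge\cdots$ be those of $Z$. Set $\beta=(\sqrt m+\sqrt n)^2$ and $x_k=\max(s_k^2,\beta)$. For $\lambda\ge0$ and $x\ge\beta$, define

$$\rho(\lambda)=\begin{cases}\lambda^2+m+n+mn/\lambda^2,&\lambda^2>\sqrt{mn},\\ \beta,&\text{otherwise,}\end{cases}\tag{2}$$

$$\ell(\lambda,x)=\begin{cases}m+n+3mn/\lambda^2,&\rho(\lambda)>x,\\ \lambda^2+x,&\text{otherwise.}\end{cases}\tag{3}$$

**Result 1 (*Denoising capacity under finite variance*)**:

(i) Suppose $r=o(m)$, and let $\Lambda(t)=\sum_{k=1}^r\ell(ta_k/\sigma,x_k)$. For every $\varepsilon\in(0,1)$ and all large $m$,

$$(1-\varepsilon)\inf_{|t-1|\le\varepsilon}\mathbb E\Lambda(t)\le R(\sigma)\le(1+\varepsilon)\sup_{|t-1|\le\varepsilon}\mathbb E\Lambda(t).\tag{4}$$

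With probability tending to one, the same bounds hold with $L$ and $\Lambda$ in place of $R$ and $\mathbb E\Lambda$.

(ii) Suppose $\liminf r/m>0$. Then $R(\sigma)/R_G(\sigma)\to1$.

In (i), the $k$-th weakest signal component competes with the $k$-th strongest noise component. If the signal wins, the cost is the first line of (3). If it loses, that signal component is discarded and the noise component is kept, which gives the second line. The window in $t$ allows for the jump of (3) at a tie. The singular vectors of $A$ play no role.

The proof is in appendix A.2, and its idea is as follows. Repeated multiplication by $Z$ and $Z^T$ turns the singular vectors of $A$ into a nearly orthonormal chain, on which the noise acts like a fixed bidiagonal matrix. A slow rotation along this chain moves the signal onto a deterministic copy of that matrix and leaves the noise behind. The rotation moves $A$ exactly, so no bound on $\|A\|$ or $\|Z\|$ is needed.

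Say that (1) is *valid at level $\sigma$* if $R(\sigma)/d\to1$. Define

$$\Gamma=\sum_{k=1}^r\frac{(m-r)(n-r)}{a_k^2+m+n+1},\qquad \Pi(\sigma)=\mathbb E\sum_{k=1}^r\big(s_k^2-\rho(a_k/\sigma)\big)_+ .\tag{5}$$

Let $\sigma_c\in[0,\infty]$ be the supremum of the levels with $\Gamma+\Pi(\sigma)=o(d)$, and let $\sigma_c=0$ if there is none.

**Result 2 (*Range of validity of the first-order formula*)**: For all ranks and aspect ratios:

(i) $\liminf R(\sigma)/d\ge1$ for every $\sigma$.

(ii) Formula (1) is valid at every level $\sigma<\sigma_c$ and at no level $\sigma>\sigma_c$.

(iii) Suppose $\mathbb E|\xi|^{2+\eta}<\infty$ for some $\eta>0$. Then (1) is valid at every level if and only if $\Gamma=o(d)$ and, for every $\varepsilon>0$,

$$\inf_{\theta\ge0}\Big\{mn\,\mathbb E(\xi^2-\theta)_++\sum_{k=1}^r(\theta-\varepsilon a_k^2)_+\Big\}=o(d).\tag{6}$$

Condition (6) is of Lindeberg type. It asks for a height above which the noise entries carry little energy, and below which the signal components fall by little in total. The proof is in appendix A.3.

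**Result 3 (*Explicit formulas*)**:

(i) Suppose $\mathbb E|\xi|^\alpha<\infty$ for some $\alpha\in(2,4]$, and $nm^{1-\alpha/2}=O(r)$. The latter is automatic if $\alpha=4$. Then $R(\sigma)/R_G(\sigma)\to1$. If also $r=o(m)$, then

$$R(\sigma)\sim\sum_{k=1}^r\ell(a_k/\sigma,\beta).\tag{7}$$

(ii) Suppose $\mathbb P(|\xi|>x)$ varies regularly with index $-\alpha$, where $\alpha>2$. Let $r=o(m)$ and $a_1=\dots=a_r=\lambda$, with $\lambda^2/m\to\infty$ and $\mu:=mn\,\mathbb P(|\xi|>\lambda)=o(r)$. Then

$$R(1)\sim d+\frac{2\alpha-2}{\alpha-2}\,\mu\lambda^2.\tag{8}$$

The proof is in appendix A.4.

## 3. Denoising capacity of SVD

**Matrices growing in both directions.** Let $m=n$, $r\le n/2$ and $a_1=\dots=a_r=\lambda$. Suppose $\mathbb P(|\xi|>x)\sim cx^{-\alpha}$ with $\alpha>2$. Here $\Gamma=o(d)$ means $\lambda^2\gg n$. Given this, (6) holds for all $\varepsilon$ exactly when $n\,\mathbb E(\xi^2-\varepsilon\lambda^2)_+=o(r)$ for all $\varepsilon$. Hence (1) is valid at every level if and only if

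$$\lambda\gg\max\big\{\sqrt n,\ (n/r)^{1/(\alpha-2)}\big\}.\tag{9}$$

A larger rank thus compensates for heavier tails. The Gaussian threshold $\sqrt n$ is restored once $r\ge n^{2-\alpha/2}$.

**Typical error and mean error.** In the same example take $\alpha=3$, $r=1$ and $\lambda=n^{3/4}$. Then $\|Z\|/\lambda\to0$ in probability (Lemma 6 with $x=n^{0.7}$). Result 1 gives $L(1)/(2n)\to1$ in probability, in agreement with (1). Yet (8) gives $R(1)\sim4cn^{5/4}$. A signal that dominates the noise with high probability therefore does not ensure (1).

**Matrices growing mainly in one direction.** We always have $m+n\le\ell(\lambda,\beta)\le m+n+3\sqrt{mn}$. If $n=o(m)$ and $\mathbb E\xi^4<\infty$, (7) shows that (1) is valid for every signal at every level. No smallness assumption is needed in this case.

## 4. A re-examination of some existing results

The right side of (7) is the formula of (Gavish and Donoho 2014, Lemma 5), obtained there as an almost sure limit at fixed rank and fixed normalized signal strengths. Result 3(i) establishes it for the mean error, for every deterministic signal of rank $o(m)$, with unbounded singular values allowed. Formula (8) shows that finite variance alone is not enough for it.

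Shmalo (2026) obtains outlier values and singular subspaces at growing rank from subspace local laws. Result 1 assumes no control of the noise edge, and it includes the regime in which noise outliers displace the signal. Without four moments, Diaconu (2022) studies the top eigenvalue of a deformed Wigner matrix, and Vianna (2026) finds the exact tail condition for the worst-case error in a rank-one direction. Denoising at proportional rank with non-Gaussian noise is studied in (He *et al.* 2026). We know of no earlier necessary and sufficient condition for (1).

## 5. Conclusion

For large matrices with i.i.d. noise, the phrase "small enough noise" can be replaced by the sharp threshold $\sigma_c$, and Gaussianity by finite variance. Our statements are asymptotic, with no rates. They do not decide the level $\sigma=\sigma_c$ itself, and the sufficiency of the explicit condition (6) uses slightly more than two moments.

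## Appendix A.1: Preliminary knowledge

### A.1.1 Notation and known facts

We write $s_j(M)$ for the decreasing singular values of $M$ and $F(M)=\sum_{j\le r}s_j(M)^2$. The operator and nuclear norms are $\|M\|$ and $\|M\|_*$. The *dilation* of $M$ is $\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. Write $A=U\Sigma V^T$, where $\Sigma=\operatorname{diag}(a_k)$ and $U,V$ have $r$ orthonormal columns. The matrix $G$ is standard Gaussian, and $z_1\ge z_2\ge\cdots$ are the ordered values $|Z_{ij}|$. Note that $rm\le d\le2rm$.

It suffices to prove each limit along a further subsequence of any given subsequence. We therefore assume $n/m\to y\in[0,1]$, and that $r/m$ tends either to zero (*small rank*) or to a positive number (*proportional rank*).

Besides the inequalities of Weyl, Mirsky, Hoeffding and Efron–Stein, we use the following facts.

**(F1)** If $y>0$, the empirical law of the $s_j^2/m$ tends to the Marchenko–Pastur law, which has mean 1 and upper edge $(1+\sqrt y)^2$ (Bai and Silverstein 2010, chapter 3). Since $\mathbb E\|Z\|_F^2=mn$, this gives

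$$\mathbb E\sum_j(s_j^2-\beta)_+=o(m^2).\tag{10}$$

**(F2)** For bounded $\xi$, we have $\|Z\|/\sqrt m\le1+\sqrt y+o(1)$ in probability (*ibid.*, chapter 5; add columns if $y=0$). By the usual net argument, every moment of $\|Z\|/\sqrt m$ is bounded.

**(F3)** If an $m\times n$ matrix $M$ has independent centred entries of variance at most $\delta$ and modulus at most $\tau$, then $\mathbb E\|M\|^2\le C(\delta m+\tau^2\log m)$. This follows by symmetrization from (Bandeira and van Handel 2016, Corollary 3.12).

**(F4)** Let $f$ be real and Lipschitz with $f(0)=0$, and let $f(M)$ be obtained by applying $f$ to the singular values. This map is Lipschitz in Frobenius norm with the same constant (Andersson *et al.* 2016). With $v_i=s_i(M)$, its divergence is almost everywhere (Candès *et al.* 2013)

$$\sum_i\Big[f'(v_i)+(m-n)\frac{f(v_i)}{v_i}\Big]+\sum_{i<j}\Big[\frac{f(v_i)-f(v_j)}{v_i-v_j}+\frac{f(v_i)+f(v_j)}{v_i+v_j}\Big].$$

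### A.1.2 The error as a derivative

In the spirit of (Chatterjee 2014), we read the error off a scalar variational problem. For $t>0$ let

$$\Psi(t)=\Psi(t;A,Z)=\max_{\operatorname{rank}X\le r}\big\{2\langle Z,X-A\rangle-t\|X-A\|_F^2\big\},$$

and put $\Psi_G(t)=\Psi(t;A,G)$.

**Lemma 1**: *$\Psi$ is convex, and $-\Psi'(t)=t^{-2}L(1/t)$ almost everywhere. For $0<h<1$ and any matrix $Y$,*

$$t\Psi(t)=\|Z\|_F^2-\sum_{j>r}s_j(tA+Z)^2=F(tA+Z)-t^2\|A\|_F^2-2t\langle A,Z\rangle,\tag{11}$$

$$\frac{\Psi(1)-\Psi(1+h)}h\le L(1)\le\frac{\Psi(1-h)-\Psi(1)}h,\tag{12}$$

$$\Psi(t+h;A,Z+Y)\le\Psi(t;A,Z)+\|Y\|_F^2/h.\tag{13}$$

**Proof**: The objective equals $t^{-1}(\|Z\|_F^2-\|tA+Z-tX\|_F^2)$. So $X=(A+Z/t)^r$ is a maximizer, and (11) follows. As a maximum of affine functions of $t$, $\Psi$ is convex with subgradient $-t^{-2}L(1/t)$. This gives (12). For (13), use $2\langle Y,W\rangle-h\|W\|_F^2\le\|Y\|_F^2/h$ with $W=X-A$. □

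### A.1.3 A deterministic model

Let $T$ be the symmetric matrix on $\ell^2(\mathbb Z)$ with $T_{c,c+1}=T_{c+1,c}=w_c$ and all other entries zero, where

$$w_0=0,\quad(w_1,w_2,\dots)=(1,\sqrt y,1,\sqrt y,\dots),\quad(w_{-1},w_{-2},\dots)=(\sqrt y,1,\sqrt y,1,\dots).$$

It consists of two half-lines, with *roots* 0 and 1. The *depth* of a site is its distance from its root. Let $p\ge2$.

- If $y>0$, let $\mathcal I_p$ be the set of sites of depth at most $p$, and call those of depth less than $p$ *inner*.
- If $y=0$, let $\mathcal I_p=\{0,1,2\}$, and call all three sites inner.

Let $T_p$ be the restriction of $T$ to $\mathcal I_p$. Let $J_p(\lambda)$ be its submatrix with even rows and odd columns, with the $(0,1)$ entry replaced by $\lambda$. Let $J_p^+$ be the submatrix of $J_p(0)$ on the positive inner sites. Finally put

$$\bar\rho(\lambda)=1+y+\inf_{u>\lambda^2}(u+y/u).$$

This is 4-Lipschitz in $\sqrt y$, so $\rho(\lambda\sqrt m)/m\to\bar\rho(\lambda)$ uniformly in $\lambda$.

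**Lemma 2**: *We have $s_2(J_p(\lambda))\le\|J_p(0)\|\le1+\sqrt y$. As $p\to\infty$, $\|J_p^+\|\to1+\sqrt y$, and $\|J_p(\lambda)\|^2\to\bar\rho(\lambda)$ uniformly in $\lambda\ge0$.*

**Proof**: For $y=0$ we have $J_p(\lambda)=(\lambda,1)^T$ and $J_p^+=(1)$, so let $y>0$. The row sums of $T$ are at most $1+\sqrt y$, and vectors constant on long intervals approach this bound. Together with rank-one interlacing, this proves the first two claims.

Let $T(\lambda)$ be $T$ with $w_0=\lambda$. Then $\|J_p(\lambda)\|$ increases to $\|T(\lambda)\|$. If $q=\sqrt y/\lambda^2<1$, put $s=\bar\rho(\lambda)^{1/2}$ and

$$(v_{-1},v_0,v_1,v_2)=\big(\sqrt y(\lambda^2+1)/\lambda,\ \lambda s,\ \lambda^2+1,\ s\big).$$

Extend $v$ by $v_{c+2}=qv_c$ for $c\ge1$ and $v_{c-2}=qv_c$ for $c\le0$. Using $s^2=(\lambda^2+1)(1+y/\lambda^2)$, substitution gives $T(\lambda)v=sv$. As $v$ is positive and square summable, the Schur test gives $\|T(\lambda)\|=s$. For $\lambda^2\le\sqrt y$, monotonicity in $\lambda$ then forces $\|T(\lambda)\|=1+\sqrt y$.

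Dini's theorem gives uniform convergence for bounded $\lambda$. For large $\lambda$, the submatrix $\begin{pmatrix}\sqrt y&\lambda\\0&1\end{pmatrix}$ already has squared norm at least $\lambda^2+1+y-y/\lambda^2=\bar\rho(\lambda)-2y/\lambda^2$. □

### A.1.4 A lower bound for Gaussian noise

The next lemma is a counterpart, for the error, of the lower bound $d$ on the degrees of freedom in (Mukherjee *et al.* 2015). Its first step is the classical sign-change argument for positive-part estimators.

**Lemma 3**: *For all $m\ge n\ge r$, $\ R_G(1)\ge\mathbb E\Psi_G(1)\ge d+\Gamma$.*

**Proof**: Let $B=A+G$ and $\zeta=\langle B-B^r,A\rangle$. Since $\langle B-B^r,B^r\rangle=0$, we have $L(1)-\Psi_G(1)=2\zeta$. Let $\mathbb E_0$ denote expectation when $B$ is a centred standard Gaussian matrix. That law is unchanged when the sign of $B-B^r$ is reversed. Hence

$$\mathbb E\zeta=e^{-\|A\|_F^2/2}\,\mathbb E_0\big[e^{\langle B^r,A\rangle}\zeta\sinh\zeta\big]\ge0.$$

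For the second inequality, work in the singular bases of $A$. A rotation of the rows, depending only on the first $r$ columns, brings $B$ to the form $\begin{pmatrix}M&G_1\\0&G_2\end{pmatrix}$. Here $M$ is $r\times r$ and symmetric, $\mathbb EM^2=\Sigma^2+mI$, and $G_1,G_2$ are standard Gaussian. The three blocks are independent.

Project all rows onto the row space of $(M,G_1)$. This is a rank-$r$ approximation, so (11) gives

$$\mathbb E\Psi_G(1)\ge d+(m-r)\,\mathbb E\operatorname{tr}(G_1^TN^{-1}G_1),\qquad N=M^2+G_1G_1^T.$$

Put $\Omega=(\Sigma^2+(m+n+1)I)^{-1}$. We have $N^{-1}\succeq2\Omega-\Omega N\Omega$ and

$$\mathbb E\|G_1^T\Omega G_1\|_F^2=(n-r)\big[(\operatorname{tr}\Omega)^2+(n-r+1)\operatorname{tr}\Omega^2\big]\le(n-r)(n+1)\operatorname{tr}\Omega^2.$$

Therefore $\mathbb E\operatorname{tr}(G_1^TN^{-1}G_1)\ge(n-r)\operatorname{tr}\Omega$. □

## A.2 Denoising capacity: proof of Result 1

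Replacing $A$ by $A/\sigma$, we take $\sigma=1$.

### A.2.1 Case of small rank

Let $H$ be the dilation of $Z/\sqrt m$, and let $K=T_p\otimes I_r$. The next lemma is an approximate version, under finite variance, of the band reduction of spiked Gaussian matrices in (Bloemendal and Virág 2016).

**Lemma 4**: *Fix $p$. For large $m$ there is a random matrix $Q=[Q_c]_{c\in\mathcal I_p}$ with orthonormal columns and $(m+n)\times r$ blocks, such that:*

- *$Q_0=\binom U0$ and $Q_1=\binom 0V$;*
- *even blocks are supported on the first $m$ coordinates, and odd blocks on the last $n$;*
- *the blocks of $\Delta=HQ-QK$ satisfy $\mathbb E\|\Delta_c\|_F^2=o(r)$ at every inner site $c$.*

**Proof**: *Step 1: moments for bounded $\xi$.* We claim that, for every polynomial $f$ and $b,b'\in\{0,1\}$,

$$\mathbb E\|Q_b^Tf(H)Q_{b'}-f(T)_{bb'}I_r\|_F^2=o(r).\tag{14}$$

It suffices to take $f(x)=x^k$. An entry of $\mathbb EH^k$ is $m^{-k/2}$ times a sum over walks of length $k$ in the complete bipartite graph. Only walks using no edge exactly once contribute.

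A walk with distinct endpoints uses some edge an odd number of times, so a contributing one has at most $(k-3)/2$ other vertices. The off-diagonal entries are thus $O(m^{-3/2})$, and the off-diagonal part has norm $O(m^{-1/2})$.

On the diagonal, only walks passing twice over each edge of a tree survive in the limit. They are coded by Dyck paths, with weight 1 for a step to a new row and weight $y$ for a step to a new column. So the diagonal entries tend to $(T^k)_{00}$ for rows and to $(T^k)_{11}$ for columns. As $(T^k)_{01}=0$, the mean of the matrix in (14) has operator norm $o(1)$.

For the variance, take unit vectors $u,v$, and put $\bar u_i=\sum_{l<k}|(H^lu)_i|$ and $\bar v_i=\sum_{l<k}|(H^lv)_i|$. Resample $H_{ij}=H_{ji}$ and expand the $k$-th power. The form $u^TH^kv$ changes by at most

$$Cm^{-1/2}(\bar u_i\bar v_j+\bar u_j\bar v_i)+Cm^{-1}(1+\|H\|)^k(\bar u_i+\bar u_j)(\bar v_i+\bar v_j).$$

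The squares of these bounds sum to at most $Cm^{-1}(1+\|H\|)^{6k}$. By Efron–Stein and (F2), the variance is $O(1/m)$. The $r^2$ entries in (14) therefore have total variance $O(r^2/m)=o(r)$.

*Step 2: the chain for bounded $\xi$.* Let $c\in\mathcal I_p$ have root $b$. The three-term recurrence along the half-line gives a polynomial $f_c$, with the parity of the depth, such that $f_c(T)e_b=e_c$. Put $\tilde Q_c=f_c(H)Q_b$. These blocks have the required supports. Applying (14) to $f_cf_{c'}$ gives $\mathbb E\|\tilde Q^T\tilde Q-I\|_F^2=o(r)$.

At an inner site, the block of $H\tilde Q-\tilde QK$ is $g(H)Q_b$ for a polynomial $g$ with $g(T)e_b=0$. By (14) for $g^2$, its mean squared norm is $o(r)$.

For each parity, project the non-root blocks onto the orthogonal complement of the root block, in $\mathbb R^m$ or $\mathbb R^n$, and replace them jointly by a polar factor within that complement. There is room to do so: $r=o(n)$ if $y>0$, and there is no odd non-root block if $y=0$. By Mirsky's inequality, the resulting $Q$ satisfies $\|Q-\tilde Q\|_F\le C\|\tilde Q^T\tilde Q-I\|_F$.

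The variable $(2+\|H\|)^2\|Q-\tilde Q\|_F^2/r$ tends to zero in probability and is bounded by a polynomial in $\|H\|$. By (F2) its mean tends to zero. This proves the lemma for bounded $\xi$.

*Step 3: finite variance.* Partition $\mathbb R$ into finitely many cells so that $\xi'=\mathbb E[\xi\mid\text{cell}]$ has small $\delta=\mathbb E(\xi-\xi')^2$. Write $H=\sqrt{1-\delta}\,H'+H''$, where $H'$ is built from $\xi'/\sqrt{1-\delta}$. Construct $Q$ from $H'$.

Given the cells of all entries, $Q$ is fixed and the variables $\xi_{ij}-\xi'_{ij}$ are independent and centred. So the conditional mean of $\|H''Q_c\|_F^2$ is at most $r/m$ times the largest row or column sum of their conditional variances. These variances are i.i.d. and bounded, with mean $\delta$. Hoeffding's inequality gives $\mathbb E\|H''Q_c\|_F^2\le(\delta+o(1))r$.

Thus $\mathbb E\|\Delta_c\|_F^2\le(C\delta+o(1))r$ with an absolute constant $C$. Let $\delta\to0$ slowly with $m$. □

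We now move the signal away from the noise. The rotation is an instance of the gradual exchange technique of operator theory (Berg 1975; Berg and Davidson 1991). Put

$$\hat Z=Z\oplus\big(\sqrt m\,J_p(0)\otimes I_r\big),\qquad\hat A=A\oplus0,\qquad A'=0\oplus(e_0e_1^T\otimes\Sigma).$$

**Lemma 5**: *For fixed $p$ there are random orthogonal matrices $O_1,O_2$ with*

$$O_1\hat AO_2^T=A',\qquad\mathbb E\|O_1\hat ZO_2^T-\hat Z\|_F^2\le(C/p+o(1))\,rm,$$

*where $C$ is absolute.*

**Proof**: Let $\vartheta_c=\frac\pi2(1-\operatorname{depth}(c)/p)$ if $y>0$, and $\vartheta_c=\frac\pi2$ if $y=0$. Put $\mathsf C=\operatorname{diag}(\cos\vartheta_c)\otimes I_r$, $\mathsf S=\operatorname{diag}(\sin\vartheta_c)\otimes I_r$ and

$$O=\begin{pmatrix}I-Q(I-\mathsf C)Q^T&-Q\mathsf S\\ \mathsf SQ^T&\mathsf C\end{pmatrix}.$$

This matrix is orthogonal. It preserves the row coordinates and the column coordinates of $\hat Z$, and so it splits as $O_1\oplus O_2$. For $b=0,1$ it sends $\binom{Q_b}0$ to $\binom0{e_b\otimes I_r}$. This proves the first claim.

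Up to the order of coordinates, the dilation of $\hat Z$ is $H\oplus K$. Its commutator with $O$ is

$$\begin{pmatrix}Q[K,\mathsf C]Q^T-\Delta(I-\mathsf C)Q^T+Q(I-\mathsf C)\Delta^T&-Q[K,\mathsf S]-\Delta\mathsf S\\ [K,\mathsf S]Q^T-\mathsf S\Delta^T&[K,\mathsf C]\end{pmatrix}.$$

Both $\mathsf S$ and $I-\mathsf C$ vanish at sites that are not inner. By Lemma 4, the terms containing $\Delta$ have mean squared norm $o(r)$. Adjacent angles differ by at most $\pi/(2p)$, so $\|[K,\mathsf C]\|_F^2$ and $\|[K,\mathsf S]\|_F^2$ are at most $\pi^2r/p$. □

**Proof of Result 1(i)**: Let $p\to\infty$ so slowly that the error in Lemma 5 is $o(d)$ and the sum of the errors in Lemma 4 is $o(r)$. Fix $t>0$.

First, the added block has little effect. By (11) and Lemma 2,

$$0\le t\Psi(t;\hat A,\hat Z)-t\Psi(t;A,Z)\le\sum_{k\le r}\big(m(1+\sqrt y)^2-s_k(tA+Z)^2\big)_+.\tag{15}$$

Compress $tA+Z$ to the blocks $Q_c$ at positive inner sites. The signal drops out, because $Q_0$ is not among them. The compression is $\sqrt m\,J_p^+\otimes I_r$, up to an error of mean squared norm $o(rm)$. Compression cannot increase singular values. By Mirsky's inequality and Lemma 2, the right side of (15) has mean $o(d)$.

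Second, $\langle A',\hat Z\rangle=0$, and $tA'+\hat Z$ is the direct sum of $Z$ and the matrices $\sqrt m\,J_p(ta_k/\sqrt m)$. Its squared singular values are the $s_j^2$, the $r$ numbers $\rho(ta_k)+o(m)$, and numbers at most $\beta+o(m)$. The list $s_k^2$ decreases, while the list $\rho(ta_k)\ge\beta$ increases. The $r$ largest members of the two lists are therefore the pairwise maxima. Hence $\Psi(t;A',\hat Z)=\psi(t)+o(d)$, with a deterministic error bound, where

$$\psi(t)=\frac1t\sum_{k=1}^r\big[\max\{\rho(ta_k),x_k\}-t^2a_k^2\big].\tag{16}$$

Now $\Psi$ is invariant when the signal and the noise are rotated together. Lemma 5 and (13) thus give, for fixed $0<h<\min(t,1)$,

$$\psi(t+h)-\omega\le\Psi(t)\le\psi(t-h)+\omega.\tag{17}$$

Here and in the next display, $\omega$ denotes a nonnegative variable of mean $o(d)$.

Differentiating (16) gives $-\psi'(t)=t^{-2}\Lambda(t)$, except at finitely many points. Insert (17), with $h^2$ in place of $h$, into (12). For small $h$,

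$$\frac1h\int_{1+h^2}^{1+h-h^2}\frac{\Lambda(t)}{t^2}\,dt-\omega\le L(1)\le\frac1h\int_{1-h-h^2}^{1+h^2}\frac{\Lambda(t)}{t^2}\,dt+\omega.$$

Since $\Lambda(t)\ge r(m+n)\ge d$, the term $\omega$ is negligible both in mean and in probability. Taking $h$ small in terms of $\varepsilon$ proves both assertions. □

### A.2.2 Case of proportional rank

Here $y>0$ and $d\asymp m^2$.

*Step 1: universality of $\Psi$.* We use Lindeberg replacement as in (Chatterjee 2006). Fix $t$ and a non-real $z$. Let $\tilde H$ be the dilation of $(tA+Z)/\sqrt m$, and put $S=m^{-1}\operatorname{tr}(\tilde H-z)^{-1}$. For $l=1,2,3$, the $l$-th derivative of $S$ in an entry of $Z$ is $O(m^{-1-l/2})$, uniformly in $A$ and $Z$.

By Efron–Stein, $\operatorname{Var}S=O(1/m)$. Replacing the entries one by one with Gaussians changes $\mathbb ES$ by at most

$$C\,\mathbb E\min(\xi^2,|\xi|^3m^{-1/2})+Cm^{-1/2}=o(1).$$

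So, along a subsequence, the measures $m^{-1}\sum_j\delta_{s_j(tA+Z)/\sqrt m}$ converge vaguely in probability to a deterministic measure $\nu_t$, and the same limit is obtained with $G$ in place of $Z$.

Let $N(x)=\#\{j:s_j(tA+Z)^2>mx\}$. Then

$$\sum_{j>r}s_j(tA+Z)^2=m\int_0^\infty(N(x)-r)_+\,dx.$$

Since $s_{j+r}(tA+Z)\le s_j$, (10) shows that the part $x>5$ has mean $o(m^2)$. By bounded convergence, the means of the part $x\le5$ for $Z$ and for $G$ differ by $o(m^2)$. By (11),

$$\mathbb E\Psi(t)=\mathbb E\Psi_G(t)+o(d).\tag{18}$$

*Step 2: $\nu_1$ has no atom at any $\theta>0$.* Let $M=(A+G)/\sqrt m$ and $f(v)=\min\{(v-\theta+b)_+,2b\}$, with $0<b<\theta$. If $N$ singular values of $M$ lie in $(\theta-b,\theta+b)$, the divergence in (F4) is at least $N(N-1)/2$. By Gaussian integration by parts, its mean is $\sqrt m\,\mathbb E\langle G,f(M)\rangle\le2bm^2$. Hence $\nu_1(\{\theta\})^2\le4b$ for all small $b$.

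*Step 3: continuity in the noise level.* Let $|\sigma-1|\le b^2$ with $b\le1/3$, and let $M'=(A+\sigma G)/\sqrt m$. Work on the event $\|G\|\le3\sqrt m$. There $\theta:=s_{r+1}(M)\le3$, with $\theta=0$ if $r=n$, and corresponding singular values of $M$ and $M'$ differ by at most $b$.

Let $f(v)=v$ on $[0,\theta]$, let $f=0$ beyond $\theta+b$, and interpolate linearly. By (F4), $\|f(M)-f(M')\|_F\le9b\sqrt m$. The matrices $M-M^r-f(M)$ and $M'-(M')^r-f(M')$ each have squared Frobenius norm at most

$$(\theta+b)^2\,\#\{j:|s_j(M)-\theta|\le2b\}.$$

Cover $[0,4]$ by finitely many intervals of length $b$. By Step 2, the mean of the last display on our event is at most $(\epsilon_b+o(1))m$, where $\epsilon_b\to0$ as $b\to0$.

The truncation error is the noise minus the discarded part, and its Frobenius norm is at most twice that of the noise. The complementary event is therefore negligible, and

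$$\lim_{b\to0}\limsup_{m}\sup_{|\sigma-1|\le b^2}|R_G(\sigma)-R_G(1)|/d=0.\tag{19}$$

By (12) and (18), $R(1)$ lies, up to $o(d)$, between two difference quotients of $-\mathbb E\Psi_G$. By Lemma 1, these are averages of $t^{-2}R_G(1/t)$ over intervals near 1. Now (19) gives $R(1)=R_G(1)+o(d)$, and $R_G(1)\ge d$ by Lemma 3. This proves Result 1(ii). □

## A.3 Range of validity: proof of Result 2

The condition $\Gamma=o(d)$ is unchanged when $A$ is multiplied by a positive constant. Part (ii) therefore follows by scaling from two implications:

(a) If (1) is valid at level 1, then $\Gamma+\Pi(\sigma)=o(d)$ for all $\sigma<1$.

(b) If $\Gamma+\Pi(1)=o(d)$, then (1) is valid at all levels $\sigma<1$.

### A.3.1 Case of small rank

Put $g(\lambda)=mn/(\lambda^2+\sqrt{mn})$. Then $\Gamma=o(d)$ is equivalent to $\sum_kg(a_k)=o(d)$. Indeed, both always hold if $y=0$, and the two quantities are comparable if $y>0$. We claim that, for $t>1$,

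$$\ell(\lambda,x)\ge m+n+g(\lambda)+(x-\rho(\lambda))_+,\tag{20}$$

$$\ell(t\lambda,x)\le m+n+C_t\big[g(\lambda)+(x-\rho(\lambda))_+\big],\tag{21}$$

where $C_t$ is bounded on compact subsets of $(1,\infty)$.

Both are clear on the first branch of (3). On the second branch, (20) follows from $\rho(\lambda)\ge m+n+2\sqrt{mn}$. For (21), put $u=x-\rho(\lambda)\ge0$. We have $0\le\rho(\lambda)-\lambda^2-m-n\le2\sqrt{mn}$ for every $\lambda$, and $x\ge\rho(t\lambda)$. Hence

$$\ell(t\lambda,x)-m-n\le u+(t^2+1)\lambda^2+2\sqrt{mn},\qquad u\ge(t^2-1)\lambda^2-2\sqrt{mn}.$$

If $(t^2-1)\lambda^2>4\sqrt{mn}$, then $\lambda^2+\sqrt{mn}\le C_tu$. Otherwise $\lambda^2+\sqrt{mn}\le C_tg(\lambda)$. This proves (21).

Fix $\sigma<1$. For small $\varepsilon$ and large $m$, (4) and (20) give

$$R(1)\ge(1-\varepsilon)\Big[d+\tfrac14\sum_kg(a_k)+\Pi(\sigma)\Big].$$

This proves (i) and (a). If $(1-\varepsilon)/\sigma>1$, then (4) and (21) give

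$$R(\sigma)\le(1+\varepsilon)\Big[r(m+n)+C\sum_kg(a_k)+C\,\Pi(1)\Big].$$

Since $r(m+n)\sim d$, (b) follows.

### A.3.2 Case of proportional rank

By (10), $\Pi(\sigma)=o(d)$ for every $\sigma$. Result 1(ii) and Lemma 3 then give (i) and (a). For (b), it is enough to show that $\Gamma=o(d)$ implies

$$\mathbb E\Psi_G(1)\le d+o(d).\tag{22}$$

Indeed, (22) and Lemma 3, applied to $tA$, give $\mathbb E\Psi_G(t)=d/t+o(d)$. Then (12) gives $R_G(1)\sim d$, and scaling gives the same at every level.

If $n-r=o(m)$, (22) follows from $\Psi_G(1)\le\|G\|_F^2$. So assume $n-r\asymp m$. Then $\Gamma=o(d)$ implies that, for some $\kappa\to\infty$, only $r'=o(m)$ of the $a_k$ are below $\kappa\sqrt m$.

We may restrict to the event $\|G\|\le3\sqrt m$, on which $W=B^r-A$ has norm at most $6\sqrt m$. In the singular bases of $A$, let $G_\perp$ and $W_\perp$ be the trailing $(m-r)\times(n-r)$ blocks. Then

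$$\Psi_G(1)=2\langle G,W\rangle-\|W\|_F^2\le\|G\|_F^2-\|G_\perp\|_F^2+6\sqrt m\,\|W_\perp\|_*.$$

Partition $B^r$ according to the $r-r'$ strong directions. Its leading block has an inverse of norm at most $1/((\kappa-6)\sqrt m)$. Its off-diagonal blocks are blocks of $W$, and the Schur complement has rank at most $r'$. The trailing block, which contains $W_\perp$, is therefore within $36\sqrt m/(\kappa-6)$ in operator norm of a matrix of rank at most $r'$. So

$$\|W_\perp\|_*\le6r'\sqrt m+36n\sqrt m/(\kappa-6)=o(m^{3/2}).$$

Since $\mathbb E(\|G\|_F^2-\|G_\perp\|_F^2)=d$, (22) follows. This completes parts (i) and (ii). □

### A.3.3 The explicit condition

Assume $\mathbb E|\xi|^{2+\eta}<\infty$. Fix $\chi\in(\frac1{2+\eta},\frac12)$ and put $\tau=m^\chi$.

**Lemma 6**: *There are a constant $D$ and a variable $u\ge0$, with $\mathbb Eu^2=o(m)$, such that the following holds for every $x\ge0$. If $Z'_{ij}=Z_{ij}$ wherever $|Z_{ij}|\le\tau$, and $|Z'_{ij}|\le\min(|Z_{ij}|,x)$ elsewhere, then*

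$$\|Z'\|\le\sqrt\beta+Dx+u.$$

**Proof**: Let $Z_1$ keep only the entries of modulus at most $\tau$. Its mean has norm $O(m\tau^{-1-\eta})=o(\sqrt m)$. Split its entries at a large constant and centre both parts. Apply (F2) to the bounded part, and (F3) to the other part, whose variance is as small as we wish. This gives $\mathbb E(\|Z_1\|-\sqrt\beta)_+^2=o(m)$.

Next, $m\,\mathbb P(|\xi|>\tau)$ is bounded by a negative power of $m$. So for a large integer $D$, the probability that some row or column has at least $D$ entries above $\tau$ in modulus is $o(m^{-2})$. Let $\mathcal B$ be the event that some row or column has more than $D$ such entries. Leaving out one entry at a time and using independence gives $\mathbb E\|Z\|_F^2\mathbf 1_{\mathcal B}=o(1)$.

Outside $\mathcal B$, the Schur test gives $\|Z'-Z_1\|\le Dx$. Take $u=(\|Z_1\|-\sqrt\beta)_++\|Z\|_F\mathbf 1_{\mathcal B}$. □

Given $\theta\ge0$, form $Z'$ by clipping, at modulus $\sqrt\theta$, the entries whose modulus exceeds $\tau$. Put $Z''=Z-Z'$. Then

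$$s_k\le\sqrt\beta+D\sqrt\theta+u+s_k(Z''),\qquad\mathbb E\|Z''\|_F^2\le mn\,\mathbb E(\xi^2-\theta)_+.\tag{23}$$

The next lemma is a relaxation bound of the kind used for prophet inequalities.

**Lemma 7**: *If $m\ge2$ and $0\le b_1\le\dots\le b_r$, then*

$$\inf_{\theta\ge0}\Big\{mn\,\mathbb E(\xi^2-\theta)_++\sum_k(\theta-b_k)_+\Big\}\le4\,\mathbb E\sum_{k\le r}(z_k^2-b_k)_+.$$

**Proof**: Realize $Z_{ij}^2$ as $q(X_{ij})$, with $q$ nonincreasing and the $X_{ij}$ independent and uniform on $(0,mn)$. Put $b(x)=b_{\lceil x\rceil}$ and $v=\sup\{x\in(0,r]:q(x)>b(x)\}$. If this set is empty, the choice $\theta=b_1$ makes the left side zero.

Otherwise take $\theta=\max\{q(v+),b(v-)\}$. On $(0,v)$ we have $q\ge\theta\ge b$, and beyond $v$ the inequalities are reversed. So the expression in braces equals $v(\bar q-\bar b)$, where bars denote averages over $(0,v)$.

Let $N$ be the number of $X_{ij}$ below $v$, and let $l=\max(1,\lfloor v\rfloor)$. Select the first $\min(N,l)$ of these entries in a fixed order. Given their positions, each has mean square $\bar q$. Also $b_1+\dots+b_i\le i\bar b$ for $i\le l$. Hence

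$$\mathbb E\sum_k(z_k^2-b_k)_+\ge(\bar q-\bar b)\,\mathbb E\min(N,l).$$

Finally $\min(N,l)\ge N-N^2/(4l)$ and $\mathbb EN^2\le v(1+v)\le3lv$. So $\mathbb E\min(N,l)\ge v/4$. □

**Proof of Result 2(iii)**: By (ii), it suffices to assume $\Gamma=o(d)$ and to show that (6) holds for all $\varepsilon$ exactly when $\Pi(\sigma)=o(d)$ for all $\sigma$.

*Sufficiency.* Fix $\sigma$ and $\gamma\in(0,1)$. Choose $\varepsilon$ with $2(1+1/\gamma)D^2\varepsilon\le\gamma/\sigma^2$, and let $\theta$ nearly attain the infimum in (6). Since $\sqrt\theta\le\sqrt\varepsilon\,a_k+(\theta-\varepsilon a_k^2)_+^{1/2}$, (23) gives

$$s_k\le\sqrt\beta+D\sqrt\varepsilon\,a_k+u_k,\qquad\mathbb E\sum_{k\le r}u_k^2=o(d).$$

Therefore $s_k^2\le(1+\gamma)\beta+\gamma a_k^2/\sigma^2+4u_k^2/\gamma$. On the other hand, $\rho(\lambda)\ge(1-\gamma)\beta+\gamma\lambda^2$. Hence $\Pi(\sigma)\le2\gamma r\beta+o(d)\le8\gamma d+o(d)$, and $\gamma$ is arbitrary.

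*Necessity.* For proportional rank, (6) always holds, as $\theta=\sqrt m$ shows. So let $r=o(m)$.

For $j\le r$, choose $j$ columns that contain the $j$ entries of largest modulus. Their total squared norm is at most $\sum_{k\le j}s_k^2$. Write each squared entry as $\min(\xi^2,m^{1/4})+(\xi^2-m^{1/4})_+$, and apply Hoeffding's inequality to the first terms in all columns simultaneously. This gives one variable $\omega\ge0$, with $\mathbb E\omega=o(m)$, such that

$$\sum_{k\le j}s_k^2\ge\sum_{k\le j}z_k^2+j(m-\omega)\qquad\text{for all }j\le r.$$

Also $\rho(\lambda)\le m+2\lambda^2+(3\sqrt{mn}-\lambda^2)_+\le m+2\lambda^2+12g(\lambda)$.

Put $b_k=2a_k^2/\sigma^2$. The sequence $z_k^2-b_k$ decreases, so the sum of its positive parts is its largest partial sum. Thus

$$\mathbb E\sum_k(z_k^2-b_k)_+\le\Pi(\sigma)+12\sum_kg(a_k/\sigma)+r\,\mathbb E\omega=o(d).$$

Lemma 7 gives (6) with $\varepsilon=2/\sigma^2$, which is arbitrary. □

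## A.4 Explicit formulas: proof of Result 3

### A.4.1 Case of enough moments

Proportional rank is covered by Result 1(ii), so let $r=o(m)$. For fixed $\delta>0$,

$$mn\,\mathbb E(\xi^2-\delta m)_+=o(nm^{2-\alpha/2})=o(d).$$

Apply (23) with $\theta=\delta m$ and let $\delta\to0$. This gives $\mathbb E\sum_{k\le r}(x_k-\beta)=o(d)$.

Next, for all $\lambda$,

$$0\le\ell(\lambda,x)-\ell(\lambda,\beta)\le x-\beta+4\sqrt{x(x-\beta)}.$$

Only the case $\beta<\rho(\lambda)\le x$ needs checking. There the difference is $x-\beta+\lambda^2+2\sqrt{mn}-3mn/\lambda^2$, which lies between 0 and $x-\beta+4(\lambda^2-\sqrt{mn})$. Moreover $(\lambda^2-\sqrt{mn})^2=\lambda^2(\rho(\lambda)-\beta)\le x(x-\beta)$.

By Cauchy–Schwarz, $\mathbb E\Lambda(t)=\sum_k\ell(ta_k/\sigma,\beta)+o(d)$ uniformly in $t$. The function $\log\ell(\lambda,\beta)$ is 2-Lipschitz in $\log\lambda$, so (4) yields (7). Gaussian noise satisfies the same hypotheses, and hence $R\sim R_G$. □

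### A.4.2 Case of power-law tails

Fix $t>0$ and put $b=\rho(t\lambda)\sim t^2\lambda^2$. Karamata's theorem (Bingham *et al.* 1987) gives

$$\mathbb E(\xi^2-x^2)_+\sim\frac2{\alpha-2}\,x^2\,\mathbb P(|\xi|>x)\qquad(x\to\infty).$$

We claim that

$$\Pi(1/t)=\frac2{\alpha-2}\,t^{2-\alpha}\mu\lambda^2+o(d+\mu\lambda^2).\tag{24}$$

For the lower bound, the partial sums of the $s_k^2$ dominate those of the $z_k^2$, by the choice of columns made in A.3.3. So $\sum_{k\le r}(s_k^2-b)_+\ge\sum_{k\le r}(z_k^2-b)_+$. An entry with square above $b$ appears in the last sum whenever fewer than $r$ other squares exceed $b$. That event is independent of the entry, and has probability $1-O(\mu/r)$ by Markov's inequality. Hence $\Pi(1/t)\ge(1-o(1))\,mn\,\mathbb E(\xi^2-b)_+$.

For the upper bound, fix $\gamma\in(0,1)$, and call an entry *large* if its modulus exceeds $\gamma\lambda$. Split $Z$ into three parts.

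- The entries that are not large form a matrix of norm at most $(D+1)\gamma\lambda+u$ for large $m$, by Lemma 6.
- The large entries sharing no row or column with another large entry form a matrix whose $k$-th singular value is at most $z_k$.
- The remaining entries have total mean square at most $2m^2n\,\mathbb P(|\xi|>\gamma\lambda)\,\mathbb E[\xi^2;|\xi|>\gamma\lambda]$. This is $o(\mu\lambda^2)$, because $m/\lambda^2\to0$.

Therefore $s_k^2\le(1+\gamma)z_k^2+C\gamma\lambda^2+4u_k^2/\gamma$, where $\mathbb E\sum_{k\le r}u_k^2=o(d+\mu\lambda^2)$ and $C$ does not depend on $\gamma$. Apply Karamata's theorem and let $\gamma\to0$. This proves (24).

By (16) and (24),

$$\mathbb E\psi(t)=\frac dt+\frac2{\alpha-2}\,t^{1-\alpha}\mu\lambda^2+o(d+\mu\lambda^2).$$

By (17), the same holds for $\mathbb E\Psi(t)$. Take expectations in (12) and let $h\to0$ to obtain (8). □
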